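# AN EXPONENTIAL GAP BETWEEN MIN-SUM AND FINITE MESSAGES FOR CONVEX OPTIMIZATION ON TREES WITH VECTOR VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The min-sum algorithm solves a convex program on a tree in a number of rounds proportional to the depth, but its messages are whole functions. We show that short messages, linear or otherwise, cannot retain this speed when the variables are vectors. For every $\delta>0$ and all large $\kappa$, we construct smooth pairwise separable convex programs of condition number at most $\kappa$ on a tree of depth at most $\log\kappa$. The degrees and the dimension of the variables are polylogarithmic in $\kappa$. Every randomized algorithm whose messages have a prescribed quasi-polynomial number of bits needs $\kappa^{1/2-\delta}$ rounds to reach constant accuracy. The exponent $1/2$ is optimal, and linear messages attain it. As an application, we show that linear programs of size $N$ and treewidth $\tau$ cannot be solved to accuracy $\epsilon$ in parallel time $\mathrm{poly}(\tau,\log(N/\epsilon))$ with polynomially many processors, unless $\mathsf{SC}\subseteq\mathsf{NC}$.

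**Index Terms**— Convex optimization, message passing, min-sum, round complexity, treewidth

## 1. INTRODUCTION

Suppose that the nodes of a graph $G=(V,E)$, with $n=|V|$, cooperate to solve

$$\min_{x}\ f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j),\qquad x_i\in\mathbb R^d, \tag{1}$$

where all potentials are convex. If $G$ is a tree of depth $h$, the min-sum algorithm [2] gives the root its exact solution after $h$ rounds, however badly $f$ is conditioned. Its drawback is that a message can be as complicated as the objective itself. Zhang and Heusdens [1] therefore asked whether message passing can be efficient with messages whose complexity hardly depends on the objective. For scalar variables they proposed the GLiCD algorithm, which uses linear messages, and they compared its speed with that of min-sum.

Other substitutes for exact messages have been studied. Ding, Maros and Scutari [3] combine min-sum on subtrees with surrogate messages. Dual dynamic programming passes linear cuts along a tree; see [4, 5, 6, 7] for its complexity. Interior-point methods pass quadratic messages and use about $\sqrt{nd}$ sweeps [8, 9]. Sparsity also yields small bounds on the total number of gradient queries or bits [10, 11], but these bounds do not make the computation parallel. To our knowledge, no method has a round count polynomial in $h$, $d$ and the logarithms of the size, condition number and inverse accuracy.

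The lower bounds known to us do not exclude such a method. The $\sqrt\kappa$ bounds of [12, 13] restrict the form of the algorithm. Like the parallel oracle bound of [14], they also use a dimension at least of the order of the number of rounds. The bound in [5] is exponential in the dimension, but concerns one particular algorithm.

In this paper we prove that no such method exists. On a tree of depth at most $\log\kappa$, with $d$ polylogarithmic in the condition number $\kappa$, any algorithm with messages of quasi-polynomial length needs $\kappa^{1/2-\delta}$ rounds (Theorem 3.1). Local computation and the meaning of the messages are unrestricted. Linear messages with momentum need $O(\sqrt\kappa\log\kappa)$ rounds. Thus, in the worst case, linear messages are nearly as good as any others of quasi-polynomial length, and all of these are exponentially slower than min-sum. The theorem needs vector variables and makes no claim about $d=1$. We also apply the construction to explicit linear programs of small treewidth (Theorem 4.1).

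The proof embeds a long sequential computation in a shallow tree. The difficulty is that a convex program admits mixtures of the true computation with false ones. In a direct low-dimensional encoding, the weight of the false part can grow exponentially with the number of steps. We prevent this by providing many copies of each block of steps and sending every state to the copies named by its fingerprints. False states rarely share a copy with the true state, so their weight is carried along almost without growth.

Several ingredients have precedents. The pointer-chasing argument is that of Nisan and Wigderson [15]. Checking a long computation by subdivision and polynomial fingerprints recalls the refereed games of Feige and Kilian [16]. Our conditioning step is a lift in the style of Lovász and Schrijver [17], and its analysis is a distance certificate in the sense of [18]. The recursion resembles concatenation in fault-tolerant computation [19]. The new element is the tree-structured convex program that combines these ideas in small dimension.

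## 2. PROBLEM FORMULATION

We use a quantitative, vector-valued form of the program class in [1, 2]. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1** ($\kappa$-conditioned program): *Problem (1) is $\kappa$-conditioned if all potentials are convex and twice continuously differentiable, and*

$$\nabla^2f_i\succeq I\quad(i\in V),\qquad \nabla^2f\preceq\kappa I,\qquad \|x^*\|^2\le\kappa,$$

*where $x^*$ is the unique minimizer.*

**Definition 2.2** ($B$-bit algorithm): *Node $i$ initially knows $G$, $\kappa$, $f_i$ and the potentials of its incident edges. In each round, all nodes simultaneously send a string of $B$ bits to each neighbor. Nodes have unlimited computing power and may share random bits. After the last round, node $i$ outputs an estimate $\hat x_i$.*

Some limit on precision is necessary, since a single real number can encode a whole potential. Subject to this limit, the definition covers linear and quadratic messages, bundles of cuts, samples and adaptive discretizations.

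For comparison, recall that min-sum on a rooted tree sends from a node $j$ to its parent $i$ the function

$$m_{ji}(x_i)=\min_{x_j}\Big\{f_j(x_j)+f_{ij}(x_i,x_j)+\sum_{c\text{ child of }j}m_{cj}(x_j)\Big\}.$$

After $h$ rounds, the root obtains its part of $x^*$ by minimizing the sum of its own potential and its incoming messages.

## 3. ROUND COMPLEXITY OF FINITE MESSAGES

We first describe the constraints held by a single node. We then assemble these nodes into a tree and bound the number of rounds from below and above.

### 3.1. The filter

Fix integers $m,r\ge1$ and $q\ge2$, and a prime $p>18qr$. Put

$$\mathbb F=\mathbb F_p,\qquad A=\mathbb F^m,\qquad K=p^m,\qquad \beta=\frac r{p-1}\le\frac1{18q}.$$

Theorem 3.1 uses only $m=1$. Larger $m$ is needed in Section 4.

A *state* is a polynomial function $u:A\to\mathbb F$ of total degree at most $r$. Let $\Omega$ be the set of states. An *array* is an element of $\mathbb R^{A\times\mathbb F}$. We encode $u$ by the array $\phi(u)_{ab}=\mathbf 1[u(a)=b]$. The *error* of an array $X$ relative to $u$ is the linear functional

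$$e_u(X)=\frac1K\sum_{a\in A}\ \sum_{b\ne u(a)}X_{ab}. \tag{2}$$

Since $K\ge p$, we have $|e_u(X)-e_u(X')|\le\|X-X'\|$.

For an affine line $\ell\subseteq A$, let $\Omega_\ell$ be the set of the $p^{r+1}$ polynomial functions of degree at most $r$ on $\ell$. Every state restricts to a member of $\Omega_\ell$, and distinct members agree at no more than $r$ points. When $m=1$, the only line is $A$.

**Definition 3.1** (Filter): *A filter of length $k$ consists of nonnegative arrays $X$, $Y$ and $Z_t^{ab}$, for $a\in A$, $b\in\mathbb F$ and $0\le t\le k$, and nonnegative weights $w_{\ell g}$, for $g\in\Omega_\ell$. They satisfy*

$$X_{ab}=\sum_{g:\,g(a)=b}w_{\ell g}\qquad(a\in\ell), \tag{3}$$

$$(Z_0^{ab})_{a'b'}=\sum_{g:\,g(a)=b,\ g(a')=b'}w_{\ell g}\qquad(a,a'\in\ell), \tag{4}$$

$$\sum_{b'}(Z_k^{ab})_{a'b'}=X_{ab}\qquad(a,a'\in A), \tag{5}$$

$$KY=\sum_{a,b}Z_k^{ab}, \tag{6}$$

*for all lines $\ell$ and all $b,b'\in\mathbb F$.*

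Think of the input $X$ as a mixture of states. Then $Z_0^{ab}$ is the part of the mixture whose fingerprint at $a$ equals $b$. This part will be processed in $k$ steps, and (6) merges the results into the output $Y$.

The zero vector satisfies (3)–(6). For any states $v_0,\dots,v_k$, so does the *honest assignment*

$$X=\phi(v_0),\quad Y=\phi(v_k),\quad Z_t^{ab}=\mathbf 1[v_0(a)=b]\,\phi(v_t),\quad w_{\ell g}=\mathbf 1[g=v_0|_\ell]. \tag{7}$$

The next lemma says that the branches carrying the true fingerprints receive only a $\beta$-fraction of the error, while the other branches cannot amplify what they receive.

**Lemma 3.1** *Suppose that all variables are nonnegative and that each scalar equation in (3)–(6) holds to within $\xi\ge0$. Then, for all states $u$ and $v$,*

$$\frac1K\sum_a e_u\big(Z_0^{a,u(a)}\big)\le\beta\,e_u(X)+2p\xi, \tag{8}$$

$$e_v(Y)\le e_u(X)+\frac1K\sum_a e_v\big(Z_k^{a,u(a)}\big)+2p\xi. \tag{9}$$

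*Proof.* Put $N(a,a')=\sum_{b'\ne u(a')}(Z_0^{a,u(a)})_{a'b'}$. The left side of (8) equals $K^{-2}\sum_{a,a'}N(a,a')$. By (4), for any line $\ell$ containing $a$ and $a'$,

$$N(a,a')\le p\xi+\sum_g w_{\ell g}\,\mathbf 1[g(a)=u(a),\ g(a')\ne u(a')].$$

The sum over $g$ vanishes when $a=a'$. Two distinct points lie on exactly one line. Let $\nu(g)$ be the number of points of $\ell$ at which $g$ and $u$ differ. Either $\nu(g)=0$ or $p-\nu(g)\le r$, so

$$\sum_{a,a'}N(a,a')\le K^2p\xi+\sum_{\ell,g}w_{\ell g}\,(p-\nu(g))\,\nu(g)\le K^2p\xi+r\sum_{\ell,g}w_{\ell g}\,\nu(g).$$

Each point lies on $(K-1)/(p-1)$ lines. Hence (3) gives

$$\sum_{\ell,g}w_{\ell g}\,\nu(g)\le\frac{K-1}{p-1}\,K\,\big(e_u(X)+p\xi\big).$$

Dividing by $K^2$ proves (8).

Next, (6) gives $e_v(Y)\le p\xi+K^{-1}\sum_{a,b}e_v(Z_k^{ab})$. By (5) and nonnegativity, $e_v(Z_k^{ab})\le X_{ab}+\xi$. Applying this bound to the terms with $b\ne u(a)$ proves (9). ∎

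### 3.2. A tree of filters

For the rest of Section 3, take $m=1$, so that $K=p$ and $|\Omega|=p^{r+1}$. Fix $h\ge1$ and put $T=q^h$. Given maps $\pi_1,\dots,\pi_T:\Omega\to\Omega$, define

$$u_0=0,\qquad u_t=\pi_t(u_{t-1}).$$

Let $G$ be the rooted tree of depth $h$ in which every internal node has $qp^2$ children, labelled $(a,b,t)$ with $a,b\in\mathbb F$ and $1\le t\le q$. Each node is responsible for an interval of steps. The root has $(0,T]$, and child $(a,b,t)$ has the $t$-th of $q$ equal parts of its parent's interval. Thus each leaf has a single step.

Each node $i$ receives a closed convex set $C_i\subseteq\mathbb R^d$, where $d=2p^2+(q+1)p^4$.

- At an internal node, $x_i=(X,Y,(Z_t^{ab}))$. The set $C_i$ consists of the vectors that form a filter of length $q$ for some choice of weights. It is a projection of a polyhedral cone. At the root we also impose $X=\phi(u_0)$.
- At a leaf responsible for step $t$, $x_i=(X,Y,0)$. The set $C_i$ is the cone generated by the vectors $(\phi(v),\phi(\pi_t(v)),0)$, $v\in\Omega$.

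Only the leaves depend on the maps, and each leaf depends on one map. For child $j=(a,b,t)$ of node $i$, define the *mismatch*

$$\Delta_j(x)=\big\|(X_j,Y_j)-(Z_{t-1}^{ab},Z_t^{ab})\big\|,$$

where the $Z$-arrays are those of $i$. Write $\sum_j\Delta_j(x)^2=\|\mathcal Dx\|^2$. Each entry of $\mathcal Dx$ is a difference of two coordinates, and each coordinate occurs in at most two entries. Hence $\|\mathcal D\|\le2$.

The set $C=\prod_iC_i$ contains a point $x^\circ$ with $\mathcal Dx^\circ=0$. To define it, call the root *active*. Call child $(a,b,t)$ of an active node with interval $(s,s']$ active if $b=u_s(a)$. Give each active internal node the assignment (7) along the true trajectory, and each active leaf its true input and output. Set all other variables to zero.

There are $(qp)^j$ active nodes at depth $j$. An active internal node contributes at most $2qp^2$ to $\|x^\circ\|^2$, and an active leaf contributes $2p$. Therefore

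$$\|x^\circ\|^2\le6p\,(qp)^h. \tag{10}$$

The key property of the tree is the following error bound, whose constant does not depend on $T$.

**Lemma 3.2** *For every $x\in C$, the output array of the root satisfies $e_{u_T}(Y)\le3\|\mathcal Dx\|$.*

*Proof.* Put $\lambda=1+1/q$ and $\eta_i=3\big(\sum_j\Delta_j^2\big)^{1/2}$, where $j$ ranges over the strict descendants of $i$. We prove by induction from the leaves that a node $i$ with interval $(s,s']$ satisfies

$$e_{u_{s'}}(Y_i)\le\lambda\,e_{u_s}(X_i)+\eta_i. \tag{11}$$

At a leaf, write $x_i$ as a nonnegative combination of the generators. Let $W$ be the total weight on states other than $u_s$. Then $e_{u_s}(X_i)\ge(1-r/p)W$ and $e_{u_{s'}}(Y_i)\le W$. Since $(1-r/p)^{-1}\le\lambda$, inequality (11) follows.

At an internal node, let $v_0=u_s,v_1,\dots,v_q=u_{s'}$ be the true states at the division points of the interval. Let $J$ be the set of the $qp$ children of the form $(a,v_0(a),t)$. For such a child $j$, the induction hypothesis and the Lipschitz property of (2) give

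$$e_{v_t}\big(Z_t^{a,v_0(a)}\big)\le\lambda\,e_{v_{t-1}}\big(Z_{t-1}^{a,v_0(a)}\big)+\eta_j+3\Delta_j.$$

Iterate over $t$, use $\lambda^q\le3$, and average over $a$. Lemma 3.1 with $\xi=0$ then yields

$$e_{v_q}(Y_i)\le(1+3\beta)\,e_{v_0}(X_i)+\frac3p\sum_{j\in J}(\eta_j+3\Delta_j).$$

Here $1+3\beta\le\lambda$. By the Cauchy–Schwarz inequality, the last term is at most

$$\frac3p\sqrt{2qp}\ \Big(\sum_{j\in J}(\eta_j^2+9\Delta_j^2)\Big)^{1/2}\le\sqrt{18q/p}\ \eta_i\le\eta_i.$$

This proves (11). At the root, $e_{u_0}(X)=0$ and $\eta_i=3\|\mathcal Dx\|$. ∎

### 3.3. On the number of rounds

We can now state the main result.

**Theorem 3.1** *Fix $\delta\in(0,1/3)$ and $c\ge1$. For every sufficiently large $\kappa$ there are a rooted tree $G$, with $n\le\kappa^2$ nodes and depth $h\le\log\kappa$, and a dimension $d$, with the following properties.*

*(i) The dimension $d$ and the maximum degree are at most $(\log\kappa)^{O(c/\delta)}$.*

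*(ii) Let $B\le2^{(\log\kappa)^c}$. Suppose that a $B$-bit algorithm achieves*

$$\|\hat x_{\rm root}-x^*_{\rm root}\|_\infty\le1/4$$

*with probability at least $1/2$ on every $\kappa$-conditioned program on $G$ in dimension $d$. Then its number of rounds is at least*

$$\max\big\{\kappa^{1/2-\delta},\ n^{1/3-\delta},\ d^{\,h/8}\big\}.$$

*This holds even if every message is delivered to all nodes.*

We need the following form of the pointer-chasing bound [15], which we prove for completeness.

**Lemma 3.3** *Let $\pi_1,\dots,\pi_T$ be independent uniformly random maps on a set of size $M$. Let $u_0$ be fixed and $u_t=\pi_t(u_{t-1})$. Suppose that each node knows at most one map, and that in each round the nodes simultaneously broadcast at most $\Lambda$ bits in total, in messages of fixed lengths. Then a guess based on the first $T-1$ rounds of broadcasts equals $u_T$ with probability at most*

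$$\frac1M+T\sqrt{\frac{T(\Lambda+\log M)}{M}}. \tag{12}$$

*Proof.* By averaging, we may fix the random bits of the algorithm. Let $H_k$ consist of the messages of the first $k$ rounds together with $u_1,\dots,u_k$. The event that $H_k$ takes a given value is an intersection of events that each involve one map. The maps therefore remain independent given $H_k$.

Let $\theta_k$ be the expected total variation distance between the law of $u_k$ given $H_{k-1}$ and the uniform law. Then $\theta_1=0$.

For $k<T$, let $W$ consist of the round-$k$ messages of the nodes that know $\pi_{k+1}$. Let $\gamma(v)\in[0,1]$ be the distance from uniform of the law of $\pi_{k+1}(v)$ given $(H_{k-1},W)$. Given $H_{k-1}$, the pair $(\pi_{k+1},W)$ is independent of $u_k$ and the other round-$k$ messages taken together. Consequently

$$\theta_{k+1}=\mathbb E\,\gamma(u_k)\le\theta_k+\mathbb E\,\frac1M\sum_v\gamma(v).$$

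The entries of $\pi_{k+1}$ are independent a priori, so

$$\sum_v I\big(\pi_{k+1}(v);H_{k-1},W\big)\le I\big(\pi_{k+1};H_{k-1},W\big)\le T(\Lambda+\log M).$$

The inequalities of Pinsker and Jensen now give $\theta_{k+1}\le\theta_k+\sqrt{T(\Lambda+\log M)/M}$. Finally, a function of $H_{T-1}$ equals $u_T$ with probability at most $1/M+\theta_T$. ∎

*Proof of Theorem 3.1.* **Parameters.** Put $r=\lceil(\log\kappa)^c\rceil$ and $q=\lceil r^{1/\delta}\rceil$. Choose a prime $p$ with $18qr<p\le36qr$. Let $h$ be the largest integer with

$$10^6\,p\,(qp)^h\le\kappa, \tag{13}$$

and take the tree of Section 3.2, with $T=q^h$. For large $\kappa$ we have $1\le h\le\log\kappa$ and $n\le2(qp^2)^h\le\kappa^2$, and (i) holds.

Since $p\le36q^{1+\delta}$, for large $\kappa$ we also have

$$qp\le q^{2+2\delta},\qquad 2qp^2\le q^{3+3\delta},\qquad d\le2qp^4\le q^8.$$

The last two inequalities give $T\ge n^{1/3-\delta}$ and $T\ge d^{h/8}$. The first, with the maximality of $h$, gives $T^{2+2\delta}>\kappa/(10^6qp^2)$. As $qp^2$ is polylogarithmic in $\kappa$, it follows that $T\ge\kappa^{1/2-\delta}$. It remains to prove that $T$ rounds are necessary.

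**Potentials.** The function $g_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ is convex and has a 1-Lipschitz gradient. Convolve it with a fixed smooth symmetric probability density supported in the ball of radius $\rho$, where $n\rho^2=10^{-4}$. The resulting smooth function $\tilde g_i$ satisfies

$$g_i\le\tilde g_i\le g_i+\rho^2/2,\qquad 0\preceq\nabla^2\tilde g_i\preceq I.$$

Define

$$f_i=\tfrac12\|x_i\|^2+\tfrac\kappa6\,\tilde g_i(x_i),\qquad f_{ij}=\tfrac\kappa{12}\,\Delta_j(x)^2\quad(j\text{ a child of }i).$$

Then $\nabla^2f_i\succeq I$ and $\nabla^2f\preceq(1+5\kappa/6)I\preceq\kappa I$. Put $P(x)=\operatorname{dist}(x,C)^2+\|\mathcal Dx\|^2$. By (10) and (13),

$$\tfrac12\|x^*\|^2+\tfrac\kappa{12}P(x^*)\le f(x^\circ)\le3p(qp)^h+\tfrac\kappa{12}\,n\rho^2\le\tfrac\kappa{12}\cdot2\cdot10^{-4}.$$

Thus the program is $\kappa$-conditioned for every choice of the maps, and $P(x^*)\le2\cdot10^{-4}$.

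**Decoding.** Let $\bar x$ be the projection of $x^*$ onto $C$. Then $\|x^*-\bar x\|<0.02$ and

$$\|\mathcal D\bar x\|\le\|\mathcal Dx^*\|+2\|x^*-\bar x\|\le\sqrt{5P(x^*)}<0.032.$$

By Lemma 3.2, the root output $\bar Y$ of $\bar x$ satisfies $e_{u_T}(\bar Y)<0.1$. By (5), (6) and the root condition, $\sum_b\bar Y_{ab}=1$ for every $a$.

For a state $v$, define the score $\sigma_v(Y)=p^{-1}\sum_aY_{a,v(a)}$. We obtain

$$\sigma_{u_T}(\bar Y)>0.9,\qquad \sigma_v(\bar Y)\le r/p+0.1<0.2\quad(v\ne u_T).$$

A successful estimate $\hat Y$ satisfies $\|\hat Y-\bar Y\|_\infty<0.3$. Its unique highest-scoring state is therefore $u_T$.

**Conclusion.** Choose the maps independently and uniformly. The root knows none of them, so its guess depends only on the messages and the random bits. Apply Lemma 3.3 with $\Lambda=2nB$ and $M=p^{r+1}$. We have $T^3\Lambda\le2^{O(r)}$, whereas $M\ge2^{r\log p}$ and $p\to\infty$. Hence (12) tends to zero. An algorithm with fewer than $T$ rounds thus fails with probability greater than $1/2$ on some instance. ∎

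On these instances, the depth, degrees, dimension and $\log(n\kappa)$ are all polylogarithmic in $\kappa$. So no algorithm has both its round count and its message length polynomial in these quantities. Min-sum serves the root in $h\le\log\kappa$ rounds. The separation persists when arbitrary shortcuts are used to deliver the messages, since the proof allows broadcasts.

### 3.4. Linear messages attain the exponent

The matching upper bound is Nesterov's method [20] with rounding. As in GLiCD, each edge uses the current estimates at its endpoints and the slopes of its potential there.

**Proposition 3.1** *On any graph, a $\kappa$-conditioned program can be solved to accuracy $\|\hat x-x^*\|\le\epsilon\le1/2$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds, with $B=O(d\log(nd\kappa/\epsilon))$.*

*Proof.* Put $\theta=\kappa^{-1/2}$. Starting from $x=v=0$, iterate

$$y=\frac{x+\theta v}{1+\theta},\qquad x^+=y-\frac g\kappa,\qquad v^+=(1-\theta)v+\theta(y-g).$$

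Let $\Phi=f(x)-f(x^*)+\frac12\|v-x^*\|^2$. If $g=\nabla f(y)$, then $f(x^+)\le f(y)-\|g\|^2/(2\kappa)$. Expanding $\|v^+-x^*\|^2$ and using $\theta(v-y)=y-x$ gives

$$\Phi^+\le f(y)-f(x^*)-\big\langle g,(1-\theta)(y-x)+\theta(y-x^*)\big\rangle+\tfrac{1-\theta}2\|v-x^*\|^2+\tfrac\theta2\|y-x^*\|^2.$$

By strong convexity, the right side is at most $(1-\theta)\Phi$.

The nodes actually exchange rounded estimates $\tilde y$ with $\|\tilde y-y\|\le\epsilon/(8\kappa)$, and use $g=\nabla f(\tilde y)$. This changes $g$ by at most $\epsilon/8$. Since $\sqrt{f-f(x^*)}$ is $\sqrt{\kappa/2}$-Lipschitz,

$$\sqrt{\Phi^+}\le(1-\theta/2)\sqrt\Phi+\theta\epsilon/8.$$

Initially $\sqrt\Phi\le\kappa$, and always $\|x-x^*\|\le\sqrt{2\Phi}$. This gives the round bound. All iterates have norm $O(\kappa)$, which gives the bound on $B$. ∎

## 4. APPLICATION TO LINEAR PROGRAMS OF SMALL TREEWIDTH

Linear programs of small treewidth can be solved to high accuracy with nearly linear work [9], but that method takes about $\sqrt N$ sequential steps on a program of size $N$. Polylogarithmic parallel time is known for bounded treedepth, with an exponent that grows exponentially in the treedepth [22]. The classical hardness proof for linear programming [21] does not rule out a better method at inverse-polynomial accuracy, because its errors can double at every layer of the simulated circuit. We now use filters to remove this loss.

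We consider programs that maximize a coordinate $z_1$ subject to linear inequalities, with all variables in $[0,1]$. A tree decomposition is part of the input. The variables of each inequality lie in a common bag, and the bags containing any one variable form a subtree. A point of the box is *$\epsilon$-feasible* if it violates each inequality by at most $\epsilon$. It is an *$\epsilon$-solution* if, in addition, $z_1\ge\mathrm{OPT}-\epsilon$.

Recall that $\mathsf{SC}$ is the class of languages decidable simultaneously in polynomial time and polylogarithmic space. The class $\mathsf{NC}$ consists of those decidable in polylogarithmic parallel time with polynomially many processors.

**Theorem 4.1** *For every language in $\mathsf{SC}$ there are a constant $c_0$ and a logarithmic-space reduction with the following property. Every sufficiently long input, of length $L$, is mapped to a feasible linear program of size at most $L^{c_0}$, together with a tree decomposition. The coefficients are integers. Their absolute values and the width are at most $(\log L)^{c_0}$. For $\epsilon=L^{-c_0}$, every $\epsilon$-solution has $z_1\ge2/3$ if the input is accepted, and $z_1\le1/3$ otherwise.*

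*Consequently, if $\epsilon$-solutions of such programs of size $N$ and width $\tau$ can be found in parallel time $\mathrm{poly}(\tau,\log(N/\epsilon))$ with $\mathrm{poly}(N/\epsilon)$ processors, then $\mathsf{SC}\subseteq\mathsf{NC}$.*

*Proof.* **States.** We use the standard simulation of $\mathsf{SC}$ by uniform layered circuits of polynomial size and polylogarithmic width [23], with the input bits built in as constants. It gives $T=L^{O(1)}$ layers, $T\ge L$, acting on at most $(\log T)^{m/2}$ bits, for a constant integer $m$. Each new bit depends on at most two old bits. Initially all bits are zero, and the first bit of the last layer is the answer.

Put $\omega=\lceil\sqrt{\log T}\rceil$, $r=m\omega$ and $q=\lceil\log T\rceil$. Choose a prime $p$ with $18qr<p\le36qr$. Then $K=p^m$ is polylogarithmic in $T$. For large $T$, a filter has at most $K^2p^{r+1}\le T$ weights. Let $h$ be least with $T'=q^h\ge T$, and append identity layers up to $T'$.

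Place the bits of layer $t$, padded with zeros, on the grid $\{0,\dots,\omega-1\}^m\subseteq A$, with the first bit at the origin. Interpolation with degree less than $\omega$ in each variable gives a state $u_t$.

**Leaves.** The bits of layer $t-1$ are entries of $\phi(u_{t-1})$. Each entry of $\phi(u_t)$ tests the value of a fixed linear combination, modulo $p$, of the bits of layer $t$. Balanced addition with table lookups therefore gives a NAND circuit that maps $\phi(u_{t-1})$ to $\phi(u_t)$. It has polylogarithmic size and depth $D=O((\log\log T)^2)$.

A leaf for step $t$ has a variable for each wire of this circuit. Its inputs are $X$ and its outputs are $Y$. It has one further variable $\alpha$, with $\sum_bX_{ab}=\sum_bY_{ab}=\alpha$ for all $a$. For each gate $z=\mathrm{NAND}(x,y)$ we impose the homogeneous form of the usual relaxation:

$$z\ge\alpha-x,\qquad z\ge\alpha-y,\qquad z\le\alpha,\qquad z\le2\alpha-x-y.$$

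Both the zero vector and the true wire values with $\alpha=1$ are feasible.

At an $\epsilon$-feasible point, define the deviation of a wire as its distance from $\alpha$ times its true value. Each input has deviation at most $Ke_{u_{t-1}}(X)+\epsilon$. The deviation of a gate is at most $\epsilon$ plus the sum of the deviations of its inputs. This follows from the last inequality when both true inputs are 1, and from the first three otherwise. Using the row sums of $Y$, we obtain for large $T$

$$e_{u_t}(Y)\le2^D\big(Ke_{u_{t-1}}(X)+2\epsilon\big)\le T\,e_{u_{t-1}}(X)+T\epsilon. \tag{14}$$

**The tree.** Above the leaves we place $h+1$ levels of filters of length 1, followed by $h$ levels of filters of length $q$. A filter of length $k$ has children $(a,b,t)\in A\times\mathbb F\times\{1,\dots,k\}$. The child $(a,b,t)$ is responsible for the $t$-th of $k$ equal parts of its parent's interval. Its arrays $X,Y$ are identified with the parent's $Z_{t-1}^{ab},Z_t^{ab}$. The root has interval $(0,T']$ and the constraint $X=\phi(u_0)$. The objective is the root variable $z_1=Y_{0,1}$.

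The number of nodes is at most $2(qp^{m+1})^{2h+1}=T^{O(1)}$. The assignment to active nodes described in Section 3.2 gives a feasible 0–1 point, at which $z_1$ is the answer bit.

**Width.** Only (3) and (4) involve more than polylogarithmically many variables. Order the weights of each filter. For each of these equations and each $j$, introduce a variable for the partial sum over the first $j$ weights, linked by an equation to the preceding partial sum. In the feasible point above, these variables are also 0 or 1. At an $\epsilon$-feasible point, (3)–(6) hold to within $\xi=2T\epsilon$.

Give each node one bag containing its arrays, together with its final partial sums or its leaf variables. To the bag of each filter attach a path of bags, each containing one weight and two consecutive lists of partial sums. This is a tree decomposition of polylogarithmic width. All indices have $O(\log T)$ bits, and the coefficients are computed from them by arithmetic modulo $p$. The program and the decomposition can therefore be written in logarithmic space.

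**Soundness.** Fix an $\epsilon$-feasible point. We show that a node of height $j$ with interval $(s,s']$ satisfies

$$e_{u_{s'}}(Y)\le\lambda_j\,e_{u_s}(X)+\eta_j.$$

By (14), we may take $\lambda_0=T$ and $\eta_0=T\epsilon$. At the levels of length 1, Lemma 3.1 allows

$$\lambda_{j+1}=1+\beta\lambda_j\le T,\qquad \eta_{j+1}=\eta_j+4pT\xi.$$

Since $\beta^hT\le1$,

$$\lambda_{h+1}\le\frac1{1-\beta}+\beta^{h+1}T\le1+3\beta\le1+\frac1q.$$

At the levels of length $q$, chain the inequalities of the $q$ children in each branch and use $(1+1/q)^q\le3$. Lemma 3.1 then allows

$$\lambda_{j+1}=1+3\beta\le1+\frac1q,\qquad \eta_{j+1}=3q\,\eta_j+8p\xi.$$

Now $(3q)^h=T^{O(1)}$, and the input of the root has error at most $p\epsilon$. The root therefore satisfies $e_{u_{T'}}(Y)\le T^{O(1)}\epsilon$.

If the answer is 0, then $z_1\le Ke_{u_{T'}}(Y)\le1/3$ for a sufficiently large $c_0$. If the answer is 1, then $\mathrm{OPT}=1$ and every $\epsilon$-solution has $z_1\ge2/3$. The last assertion of the theorem follows because logarithmic-space reductions are computable in $\mathsf{NC}$. ∎

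Each variable in this construction occurs in polylogarithmically many constraints. Replacing each variable of a bag by the constraints that contain it shows that the constraint graph used in [9] also has polylogarithmic treewidth.

## 5. CONCLUSION

For vector variables, the speed of min-sum on trees depends on its ability to send whole functions. At logarithmic depth and polylogarithmic dimension, messages of quasi-polynomial length already require $\kappa^{1/2-\delta}$ rounds in the worst case, and linear messages attain the exponent $1/2$. The same construction shows that linear programming at polylogarithmic treewidth and inverse-polynomial accuracy is $\mathsf{SC}$-hard.

Two questions are not settled here. One is the smallest dimension for which a polynomial number of rounds is necessary. The other is the correct exponent in terms of the number of nodes, where our $n^{1/3-\delta}$ falls short of the exponent $1/2$ of interior-point methods.
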